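\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Proper delay times of Lorentzian cavities at the spectrum edge:\\ the exact range of validity of the minimal-cavity law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a cavity of $N$ sites with a Lorentzian Hamiltonian, ideally coupled to $M$ identical leads, in the three symmetry classes. Abbout found the joint law of the proper delay times for $N=M$ and argued that it describes every fixed $N$ at the band edge. We determine exactly when this law applies, for arbitrary sequences of sizes $N>M\ge2$ and energies $|E|<2$. Up to a common shift of the delay times, it holds asymptotically in total variation if and only if $\delta=\frac14\Gamma^3\sqrt{MN(N-M)}\,\ln M\to0$, where $\Gamma=\sqrt{4-E^2}$. We also describe how it fails when $M\to\infty$ and $N-M$ is fixed or diverges. If $\delta$ has a finite limit, the total variation distance converges to the distance between two explicit Poisson processes, which govern the smallest spacings. If $\delta\to\infty$, the distance tends to one. If $\delta/\ln M$ has a finite limit, we obtain the limit law of the smallest delay times.
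\end{abstract}
\maketitle

The time that a wave spends in a scatterer with $M$ channels is described by the Wigner--Smith matrix $Q=-i\mathcal S^\dagger\,\partial\mathcal S/\partial E$ \cite{WignerSmith} (we set $\hbar=1$). Its eigenvalues $\tau_1\le\dots\le\tau_M$ are the proper delay times. For chaotic cavities their distribution was first found for one channel \cite{OneChannel}. Brouwer, Frahm and Beenakker \cite{BFB} then obtained the joint law of the rates $\gamma_i=1/\tau_i$,
\begin{equation}
\mathcal P(\{\gamma_i\})\propto\prod_{i<j}|\gamma_i-\gamma_j|^\beta\prod_k\gamma_k^{\beta M/2}e^{-\pi\beta\gamma_k/\Delta},
\label{bulk}
\end{equation}
where $\beta=1,2,4$ is the Dyson index and $\Delta$ the mean level spacing. This law has been extended to non-ideal contacts, absorption and superconducting cavities \cite{Extensions}; see \cite{Review} for a recent review. It concerns a very large cavity and an energy inside the band.

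A different law appears at the band edge. Abbout \cite{Abbout} solved the \emph{minimal} chaotic cavity, whose number of sites $N$ equals $M$. With
\[
\Gamma=\sqrt{4-E^2},\qquad \alpha=4/\Gamma^2,\qquad \tau_\pm=1/\Gamma\pm\alpha/2,\qquad f(x,y)=\sqrt{(\tau_+-x)(y-\tau_-)},
\]
his result is the following density on $[\tau_-,\tau_+]^M$:
\begin{equation}
\mathcal P_{\min}(\{\tau_i\})\propto\sum_{\sigma\in\{\pm1\}^M}
\frac{\prod_{i<j}|\sigma_if(\tau_i,\tau_j)-\sigma_jf(\tau_j,\tau_i)|^\beta}{\prod_if(\tau_i,\tau_i)} .
\label{minimal}
\end{equation}
He argued that Eq.~(\ref{minimal}) also describes any fixed $N>M$ as $\Gamma\to0$, and noted that larger cavities need smaller $\Gamma$. For $M=2$ and $\beta=1$, Abbout, Fleury, Pichard and Muttalib \cite{AFPM} identified $N\Gamma^3$ as the scaling variable between Eqs.~(\ref{minimal}) and (\ref{bulk}), and followed the crossover numerically.

Here we prove a necessary and sufficient condition for the validity of Eq.~(\ref{minimal}), with $N$, $M$ and $E$ all allowed to vary. The comparison is in total variation, so it covers all statistics of the delay times at once. For many channels we also find the limiting size of the error at the threshold, and the laws that replace Eq.~(\ref{minimal}) for the smallest spacings and the smallest delay times.

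The model is that of Refs.~\cite{Abbout,AFPM}. The Hamiltonian $\mathcal H$ is an $N\times N$ Hermitian matrix over $\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. For $\beta=4$, Kramers pairs are counted once in spectra, traces and determinants. A semi-infinite chain with unit hopping and self-energy $(E-i\Gamma)/2$ is attached to each of the first $M$ sites. If $P$ is the $M\times N$ matrix that selects these sites, then
\begin{equation}
\mathcal S=\frac{1-i\mathcal K}{1+i\mathcal K},\qquad
\mathcal K=\frac\Gamma2\,P\Big(E-\frac E2P^\dagger P-\mathcal H\Big)^{-1}P^\dagger .
\label{model}
\end{equation}
The Hamiltonian has the Lorentzian density
\begin{equation}
\mathcal P(\mathcal H)\propto\det\big[(\mathcal H-E/2)^2+\Gamma^2/4\big]^{-d_N},\qquad d_n=\beta(n-1)/2+1,
\label{lorentz}
\end{equation}
which puts $\mathcal S$ in the circular ensemble at the Fermi energy $E$ \cite{Brouwer}. The derivative defining $Q$ is taken at fixed $\mathcal H$.

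Let $r=N-M$ be the number of inner sites. A standard Gaussian in $\F$ has $\beta$ independent centred real components of variance $1/\beta$. Our starting point is that the $\tau_i$ are distributed as the eigenvalues of
\begin{equation}
\tau_-+\alpha A+\Gamma\,GW^{-1}G^\dagger ,
\label{decomp}
\end{equation}
with $A$, $G$ and $W$ independent. The matrix $A$ has Haar eigenvectors and eigenvalues $\sin^2(\varphi_i/2)$, where the $\varphi_i$ are the eigenphases of the circular ensemble of size $M$. The $M\times r$ matrix $G$ has independent standard Gaussian entries. The positive $r\times r$ matrix $W$ has density proportional to $(\det W)^{\beta M/2}e^{-\beta\Tr W/2}$. The first two terms of (\ref{decomp}) give Eq.~(\ref{minimal}). We derive (\ref{decomp}) in Appendix~\ref{AppA} by a change of variables of the kind used by Hua \cite{Hua} and Brouwer \cite{Brouwer}. The main work is to decide when the last term can be detected in the eigenvalues.

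The answer involves the parameters
\begin{equation}
\bar\tau=\frac{\Gamma r}{M},\qquad s=\frac{\Gamma^3}{4}\sqrt{MNr},\qquad \delta=s\ln M ,
\end{equation}
and an infinite Hermitian array $Z^{(r_0)}$, defined for $r_0\in\{1,2,\dots,\infty\}$. For finite $r_0$,
\begin{equation}
Z^{(r_0)}=(G_\infty G_\infty^\dagger-r_0)/\sqrt{r_0},
\end{equation}
where $G_\infty$ is standard Gaussian with $r_0$ columns and infinitely many rows. For $r_0=\infty$ the entries on and above the diagonal are independent centred Gaussians, standard above the diagonal and real of variance $2/\beta$ on it. Let $\Pi_\delta$ be the Poisson process on $[0,\infty)$ whose mean number of points below $y$ is
\begin{equation}
\mu_\delta(y)=\frac{2}{\pi^2}\av{\sqrt{\big(y^2-4\delta^2|Z^{(r_0)}_{12}|^2\big)_+}} .
\label{mu}
\end{equation}
In particular $\Pi_0$ has constant intensity $2/\pi^2$. Finally, for a real number $\tau_0$, let $d(\tau_0)$ be the total variation distance between the law of $(\tau_1-\tau_0,\dots,\tau_M-\tau_0)$ and the ordered minimal-cavity law (\ref{minimal}) with the same $M$ and $E$.

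\begin{theorem}\label{ThmTV}
Fix $\beta\in\{1,2,4\}$. Consider the model (\ref{model}), (\ref{lorentz}) along any sequence of parameters with $N>M\ge2$ and $|E|<2$.
\begin{enumerate}
\item[(i)] The conditions $\delta\to0$, $d(\bar\tau)\to0$ and $\inf_{\tau_0}d(\tau_0)\to0$ are equivalent.
\item[(ii)] Without a shift, $d(0)\to0$ if and only if both $\delta\to0$ and $\Gamma^3Mr\to0$.
\item[(iii)] If $M\to\infty$, $r\to r_0\le\infty$ and $\delta\to\delta_0\in(0,\infty)$, then
\begin{equation}
\lim d(\bar\tau)=\lim\,\inf_{\tau_0}d(\tau_0)=\dtv(\Pi_0,\Pi_{\delta_0})\in(0,1).
\label{profile}
\end{equation}
\item[(iv)] If $M\to\infty$ and $\delta\to\infty$, then $\inf_{\tau_0}d(\tau_0)\to1$.
\end{enumerate}
\end{theorem}

For bounded $M$ the criterion is $N\Gamma^3\to0$, in agreement with Refs.~\cite{Abbout,AFPM}. For growing $M$ that condition is not sufficient. If $N=2M$, it allows any $\Gamma\ll M^{-1/3}$. The true condition is $\Gamma\ll M^{-1/2}(\ln M)^{-1/3}$ with the shift, and $\Gamma\ll M^{-2/3}$ without it. Even with a single inner site, the two laws become asymptotically singular when $\Gamma\gg(M\ln M)^{-1/3}$.

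The mechanism is as follows. The map $\varphi\mapsto\sin^2(\varphi/2)$ folds the circle, and delay times coming from opposite halves do not repel \cite{Abbout}. (Folded circular ensembles are also studied in \cite{Folded}.) In units of $\alpha$, the smallest spacing is of order $1/(M^2\ln M)$. The logarithm comes from the integral of the squared arcsine density. The inner sites couple the two halves with matrix elements of order $s/M^2$, and $\delta$ is the ratio of these two scales. Equation~(\ref{profile}) says that, at the threshold, the smallest spacings carry all the information that distinguishes the two cavities.

\medskip
\textbf{The smallest spacings and the smallest delay times}:
The process $\Pi_\delta$ has the following meaning.

\begin{theorem}\label{ThmGap}
Fix $\beta\in\{1,2,4\}$ and let $M\to\infty$, $r\to r_0\in\{1,2,\dots,\infty\}$ and $\delta\to\delta_0\in[0,\infty)$. Then the points $\alpha^{-1}M^2\ln M\,(\tau_{i+1}-\tau_i)$, $1\le i<M$, converge in law to $\Pi_{\delta_0}$. In particular,
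\[
\Prob\Big(\min_i(\tau_{i+1}-\tau_i)>\frac{\alpha y}{M^2\ln M}\Big)\to e^{-\mu_{\delta_0}(y)} .
\]
\end{theorem}

Put $n(y)=\frac{\pi^2}{2}\mu_{\delta_0}'(y)$. We show in Appendix~\ref{AppD} that the limit in Eq.~(\ref{profile}) equals
\begin{equation}
1-\lim_{K\to\infty}\Big\langle\min\Big(1,\prod_{y\in\Pi_0,\ y\le K}n(y)\Big)\Big\rangle .
\label{explicit}
\end{equation}
For $r_0=\infty$ and $t=y/(2\delta_0)$, Eq.~(\ref{mu}) gives
\[
n=\sqrt{\pi/2}\;t\,e^{-t^2/4}I_0(t^2/4)\quad(\beta=1),\qquad
n=2t\int_0^te^{x^2-t^2}dx\quad(\beta=2).
\]
These functions are familiar from two-level perturbation theory for weakly broken symmetries \cite{TwoLevel}. Our proof makes that approximation rigorous in the present model. It uses the factorial moment method developed for the smallest gaps of random matrices \cite{Gaps}.

The ends of the spectrum of $Q$ change later, when $s$ is of order one. Let $x_1,x_2,\dots$ be the points of the sine process of index $\beta$ and unit density, ordered by modulus and independent of $Z^{(r_0)}$. Let $\ell_k^{(j)}$ be the $k$th smallest eigenvalue of the upper left $j\times j$ corner of
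\begin{equation}
\diag(\pi^2x_1^2,\pi^2x_2^2,\dots)+s_0Z^{(r_0)} .
\label{operator}
\end{equation}
By interlacing, $\ell_k^{(j)}$ decreases to a limit $\ell_k$ as $j\to\infty$.

\begin{theorem}\label{ThmEdge}
Fix $\beta\in\{1,2,4\}$ and let $M\to\infty$, $r\to r_0\in\{1,2,\dots,\infty\}$ and $s\to s_0\in[0,\infty)$. Then the $\ell_k$ are almost surely finite, and $\alpha^{-1}M^2(\tau_k-\tau_--\bar\tau)\to\ell_k$ in law, jointly for any finite set of $k$.
\end{theorem}

For $s_0=0$ this is the limit given by the minimal cavity. For $s_0>0$ it is different, because $\ell_1\le\pi^2x_1^2+s_0Z^{(r_0)}_{11}$ is negative with positive probability. The closest earlier result is that of Claeys and Doeraene \cite{CD}, who found the limiting kernels for small GUE perturbations of hard-edge ensembles with $\beta=2$.

\medskip
\textbf{The mean density and the Wigner time}:
The numerical tests for $N>M$ in Ref.~\cite{Abbout} use the mean density and the Wigner time $\tau_w=\Tr Q$. These are much less sensitive than the joint law. For $M\ge3$, the mean density of $(\tau_i-\tau_--\bar\tau)/\alpha$ tends to the arcsine law in quadratic Wasserstein distance if and only if $s/M^{3/2}\to0$. For $M\ge3$ we also have
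\begin{equation}
\av{\tau_w}=\frac M\Gamma+\Gamma r,\qquad
\var\tau_w=(\var\tau_w)_{N=M}+\frac{4\Gamma^2Nr}{(M+1)(\beta M-2)} ,
\label{wigner}
\end{equation}
and the last term is of order $\alpha^2s^2/M^3$ (see Appendix~\ref{AppB}). So throughout the range $1/\ln M\ll s\ll M^{3/2}$, $M\to\infty$, the centred density and $\alpha^{-2}\var\tau_w$ agree asymptotically with the minimal cavity, although the joint laws are at distance $1-o(1)$.

In conclusion, for Lorentzian cavities with identical ideal leads, the single parameter $\delta$ decides whether the centred delay times follow the minimal-cavity law. For many channels the law fails first in the smallest spacings ($s\sim1/\ln M$), later in the smallest delay times ($s\sim1$), and much later in the density ($s\sim M^{3/2}$). We have not treated other Hamiltonian ensembles, or the local statistics for $s\to\infty$.

\appendix

\section{Decomposition of the time delay matrix}\label{AppA}

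Put $w=\Gamma/2$ and split $\mathcal H$ into blocks of sizes $M$ and $r$. Define
\[
X=\mathcal K^{-1}=\frac1w\Big[\frac E2-\mathcal H_{11}-\mathcal H_{12}(E-\mathcal H_{22})^{-1}\mathcal H_{21}\Big],\qquad
B=-\mathcal H_{12}(E-\mathcal H_{22})^{-1}.
\]
Then $\mathcal S=(X-i)(X+i)^{-1}$ and $Q=2(X-i)^{-1}X'(X+i)^{-1}$, where
\[
X'=w^{-1}\big(\tfrac12+BB^\dagger\big)+EX/(4w^2).
\]
For $\beta=4$, expressions containing $i$ are read in the complex representation. Hence $Q$ is unitarily equivalent to
\begin{equation}
2(1+X^2)^{-1/2}X'(1+X^2)^{-1/2}=\frac{w+EX/2}{w^2(1+X^2)}+\Gamma\,\Xi\Xi^\dagger,\qquad \Xi=w^{-1}(1+X^2)^{-1/2}B .
\label{Qsym}
\end{equation}

We now find the law of $(X,\Xi)$. The matrix $T=(E-\mathcal H)/w$ has density proportional to $|\det(T-\zeta)|^{-2d_N}$, with $\zeta=E/(2w)+i$ and $|\zeta|=1/w$. Use the coordinates $(X,B,\Theta)$, where
\[
T_{22}=\Theta^{-1},\qquad T_{12}=BT_{22},\qquad T_{11}=X+E/(2w)+BT_{22}B^\dagger .
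\]
The Jacobian is $|\det T_{22}|^{\beta M+2d_r}=|\det T_{22}|^{2d_N}$. Schur's formula gives
\begin{align*}
|\det(T-\zeta)|&=|\det(T_{22}-\zeta)|\;\big|\det\big(X-i+B(\Theta-\zeta^{-1})^{-1}B^\dagger\big)\big|\\
&=|\zeta|^r\,|\det T_{22}|\;|\det(X-i)|\;\big|\det\big(\Theta-\zeta^{-1}+B^\dagger(X-i)^{-1}B\big)\big| ,
\end{align*}
so the powers of $\det T_{22}$ cancel. The last matrix has imaginary part
\[
J=w^2+B^\dagger(1+X^2)^{-1}B=w^2(1+\Xi^\dagger\Xi).
\]
Its real part is absorbed by a translation of $\Theta$. The substitution $\Theta\to J^{1/2}\Theta J^{1/2}$ then shows that the integral over $\Theta$ is proportional to $(\det J)^{d_r-2d_N}$. Finally $dB\propto\det(1+X^2)^{\beta r/2}d\Xi$. The density of $(X,\Xi)$ is therefore proportional to
\begin{equation}
\det(1+X^2)^{-d_M}\;\det(1+\Xi^\dagger\Xi)^{-d_N-\beta M/2}.
\label{factor}
\end{equation}

Thus $X$ is Lorentzian and independent of $\Xi$. It has Haar eigenvectors, and its eigenvalues are $\cot(\varphi_i/2)$ with circular-ensemble phases $\varphi_i$. The first term on the right of (\ref{Qsym}) has eigenvalues $\tau_-+\alpha\sin^2((\varphi_i+\chi)/2)$, where $e^{i\chi}=w+iE/2$. Rotation invariance removes $\chi$, as in \cite{Abbout}.

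The second factor in (\ref{factor}) is a matrix $t$ density \cite{Dickey}. The density of $GW^{-1/2}$ is proportional to
\[
\int(\det W)^{\beta M}e^{-\beta\Tr W(1+\Xi^\dagger\Xi)/2}\,dW\propto\det(1+\Xi^\dagger\Xi)^{-\beta M-d_r},
\]
and $\beta M+d_r=d_N+\beta M/2$. This proves (\ref{decomp}).

The same integral shows that $\Xi$ also has the law of $\widetilde W^{-1/2}G$, where $\widetilde W$ is $M\times M$ with density proportional to $(\det\widetilde W)^{\beta M/2}e^{-\beta\Tr\widetilde W/2}$. Hence, for fixed $M$,
\begin{equation}
\Xi\Xi^\dagger/r\to\widetilde W^{-1}\quad\text{in law as }r\to\infty .
\label{dual}
\end{equation}
At fixed $E$ this recovers Eq.~(\ref{bulk}) with $\Delta=2\pi/(N\Gamma)$.

\section{Moments of the perturbation}\label{AppB}

Let $M\ge3$, $p=\beta M/2$ and $t_k=\Tr W^{-k}$. The eigenvalues $w_l$ of $W$ have density proportional to $\prod_{l<l'}|w_l-w_{l'}|^\beta\prod_lw_l^pe^{-\beta w_l/2}$. Integration by parts along the vector fields $\sum\partial_l$, $t_1\sum\partial_l$, $\sum w_l^{-1}\partial_l$ and (for $M\ge5$) $\sum w_l^{-2}\partial_l$ gives
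\begin{gather}
\av{t_1}=r/M,\qquad p\var t_1=\av{t_2},\qquad (p-1+\beta/2)\av{t_2}=\tfrac\beta2\av{t_1+t_1^2},\label{loop}\\
(p-2+\beta)\av{t_3}=\tfrac\beta2\av{t_2+2t_1t_2}.\label{loop3}
\end{gather}
Solving (\ref{loop}), we get
\[
m:=\av{t_2}=\frac{Nr}{M(M+1)(M-2/\beta)} .
\]
Define
\[
Z=m^{-1/2}\big(GW^{-1}G^\dagger-r/M\big),\qquad v=\tfrac14\Gamma^3\sqrt m .
\]
By (\ref{decomp}), the numbers $(\tau_i-\tau_--\bar\tau)/\alpha$ are distributed as the eigenvalues of $A+vZ$. Also $M^2v/s\to1$ as $M\to\infty$. The law of $Z$ is invariant under conjugation, so we may work in the eigenbasis of $A$, with $Z$ still independent of $A$.

We have $\av Z=0$. For a deterministic Hermitian $D$ and a standard Gaussian vector $g$, $\var(g^\dagger Dg)=(2/\beta)\Tr D^2$. Conditioning on $W$ and using $\var t_1=m/p$ gives
\begin{equation}
\av{(\Tr DZ)^2}=\frac2\beta\Big[\Tr D^2+\frac{(\Tr D)^2}{M}\Big]\le4\Tr D^2 .
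\label{cov}
\end{equation}
In particular $\av{|Z_{ij}|^2}=1$ for $i\ne j$, and $\av{Z_{ii}^2}\le4$.

The choice $D=1$ gives Eq.~(\ref{wigner}). The mean spectral law of $A$ is the arcsine law, with mean $1/2$ and variance $1/8$. That of $A+vZ$ has the same mean and variance $1/8+v^2\av{\Tr Z^2}/M$. The added term lies between two constant multiples of $s^2/M^3$. By the Hoffman--Wielandt inequality it also bounds the squared Wasserstein distance between the two laws. This proves the statement on the mean density.

\begin{lemma}\label{LemCorner}
If $M\to\infty$ and $r\to r_0$, each principal submatrix of $Z$ of fixed size converges in law to the corner of $Z^{(r_0)}$ of that size.
\end{lemma}

\begin{proof}
Put $c_l=1/(w_l\sqrt m)$. In law,
\[
Z=\sum_lc_l(g_lg_l^\dagger-1)+(t_1-r/M)/\sqrt m ,
\]
with standard Gaussian vectors $g_l$ independent of each other and of $W$. The last term has variance $1/p\to0$.

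The Brascamp--Lieb inequality \cite{BL} states that $\var F\le\av{\nabla F\cdot(U'')^{-1}\nabla F}$ for a density $e^{-U}$ on a convex set with $U''>0$. For the ordered $w_l$ we have $U''\ge p\diag(w_l^{-2})$. For large $M$ this gives $\var t_2\le4\av{t_4}/p\le4\av{t_2^2}/p<\infty$. Hence $\sum c_l^2=t_2/m\to1$ in $L^2$.

If $r$ is fixed, then also $\sum c_l\to\sqrt r$. So $\sum(c_l-r^{-1/2})^2\to0$ in probability, which is the claim. If $r\to\infty$, Eq.~(\ref{loop3}) and Cauchy--Schwarz give $\av{t_3}\le CmN/M^2$. Thus $\av{\sum c_l^3}\le C(1/M+1/r)^{1/2}\to0$, and Lyapunov's central limit theorem applies conditionally on $W$.
\end{proof}

\section{Close pairs of delay times}\label{AppC}

In this appendix $M\to\infty$. We write $O_P$ and $o_P$ for bounds in probability, and $\av{\cdot}_Z$ for the average over $Z$ alone. Label the phases $\varphi_i\in(-\pi,\pi)$ by increasing modulus, and put
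\[
a_i=\sin^2(\varphi_i/2),\qquad g_i=a_{i+1}-a_i,\qquad S_i=|\sin\varphi_i| .
\]

We use the following properties of the correlation functions $\rho_k$ of the three circular ensembles:
\begin{equation}
\rho_k\le C_kM^k,\qquad \rho_2(\varphi,\varphi')\le CM^3|\varphi-\varphi'|,\qquad
\rho_k=\Big(\frac M{2\pi}\Big)^k\big(1+O_k(1/R)\big).
\label{corr}
\end{equation}
The last one holds when all mutual distances on the circle exceed $R/M$, $R\ge1$. They follow from Dyson's formulas \cite{Dyson}, which express $\rho_k$ as a determinant or quaternion determinant built from the Dirichlet kernel, its derivative and its primitive. Indeed, after scaling by $M$ all entries are bounded. The kernel and its derivative are $O(1/R)$ at distances above $R/M$, and every term of a nontrivial cycle contains one of them. The same formulas give the convergence of $\{M\varphi_i/2\pi\}$ to the sine process.

Choose a unit $h>0$ and an angle $\omega\in(0,\pi/2)$, both depending on $M$, such that
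\begin{equation}
\eta:=M^2h\ \text{is bounded},\qquad h/\omega^2\to0,\qquad \eta\ln\cot(\omega/2)\to\nu\in(0,\infty).
\label{window}
\end{equation}
Let $I=\{i:\omega\le|\varphi_i|\le\pi-\omega\}$. Fix $K\ge1$. Two distinct indices $i,j$ form a \emph{close pair} if $|a_i-a_j|\le Kh$. An index is \emph{paired} if it belongs to a close pair, and \emph{single} otherwise. Put
\[
b_i=\sum_{k:\,|a_k-a_i|>Kh}\frac h{|a_k-a_i|}.
\]

\begin{lemma}\label{LemPairs}
Under (\ref{window}), for fixed $K$:
\begin{enumerate}
\item[(a)] With probability tending to one, each $i\in I$ has at most one $j\ne i$ with $|a_j-a_i|\le4Kh$, and then $\varphi_i\varphi_j<0$.
\item[(b)] $\limsup\av{\sum_{i\in I}b_i^2}\le C\nu/K$, with $C$ independent of $K$.
\item[(c)] Over the paired $i\in I$, $\sum b_i\to0$ and $\min MS_i\to\infty$ in probability.
\item[(d)] The points $g_i/h$ with $i,i+1\in I$ converge in law to a Poisson process of intensity $2\nu/\pi^2$.
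\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi\in[\omega,\pi-\omega]$, $S=\sin\psi$ and $q(\varphi)=|\sin^2(\varphi/2)-\sin^2(\psi/2)|$. The set $\{q\le t\}$ has measure at most $C\min(t/S,\sqrt t)$. Therefore
\begin{equation}
\int_{q>Kh}\frac{h^2}{q^2}\,d\varphi\le\frac{Ch}{KS},\qquad
\int_{q>Kh}\frac hq\,d\varphi\le\frac{Ch}S\ln\Big(2+\frac{S^2}h\Big).
\label{integrals}
\end{equation}
We have $\eta\int_\omega^{\pi-\omega}d\psi/S\to2\nu$. Moreover
\[
\mathcal E:=M^3\int_\omega^{\pi-\omega}\frac{h^2}{S^2}\ln^2\Big(2+\frac{S^2}h\Big)d\psi
\le C\eta^{3/2}\int_{\omega/\sqrt h}^\infty\frac{\ln^2(2+x^2)}{x^2}\,dx\to0 .
\]

The mean number of triples excluded in (a) is at most $CM^3\int(Kh/S)^2d\psi\le CK^2\mathcal E$. Pairs of equal sign have $|\varphi_i-\varphi_j|\le CKh/S$, so they obey the same bound by the second estimate in (\ref{corr}). This proves (a).

Expanding $b_i^2$ and using (\ref{corr}) and (\ref{integrals}) gives
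\[
\Big\langle\sum_{i\in I}b_i^2\Big\rangle\le\frac{C\eta}{K}\int\frac{d\psi}S+C\mathcal E ,
\]
which proves (b). In the same way, the sum in (c) has mean at most $CK\mathcal E$.

The mean number of paired $i\in I$ with $MS_i\le R$ is at most $CK\eta\ln_+(CR/(M\omega))$. This vanishes unless $M\omega\le CR$. In that case $\eta=(M\omega)^2h/\omega^2\to0$ and eventually $M\omega\ge\sqrt\eta$, so the bound tends to zero. This proves (c).

For (d), count the pairs $(\varphi,\varphi')$ in the window, of opposite signs, with
\[
y:=h^{-1}[\sin^2(\varphi'/2)-\sin^2(\varphi/2)]\in[0,K].
\]
By (a) these give exactly the gaps below $Kh$, with probability tending to one. In the variables $\psi=|\varphi|$ and $y$, and after summing over the sign of $\varphi$,
\[
\Big(\frac M{2\pi}\Big)^2d\varphi\,d\varphi'=(1+o(1))\,\frac{\eta}{\pi^2}\,\frac{d\psi}{\sin\psi}\,dy .
\]
The $y$-marginal tends to $(2\nu/\pi^2)\,dy$.

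Now consider the $k$th factorial moment measure. Tuples in which two pairs share a point contribute $o(1)$, by the bound on triples and because $Mh/\omega\to0$. Pairs with $\sin\psi\le R/M$ have mass $o(1)$, as in (c). Two pairs with $|\psi-\psi'|\le2R/M$ have mass at most $C_KR\eta^2/(M\omega)\to0$. On the remaining set the last estimate in (\ref{corr}) applies to $\rho_{2k}$. Letting $M\to\infty$ and then $R\to\infty$, we obtain the factorial moment measures of the Poisson process.
\end{proof}

Next we add the perturbation. Assume that $v/h$ is bounded. Let $V=\pm vZ$, with either sign, and let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $A+V$. We work on the event of Lemma~\ref{LemPairs}(a). For $i\in I$, let $\mathcal B=\{i\}$ if $i$ is single, and let $\mathcal B$ be its close pair otherwise. A subscript $\mathcal B$ denotes the corresponding diagonal block. Put
\[
D_i=\min_{k\notin\mathcal B}|a_k-a_i|,\qquad
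\epsilon_i=\sum_{j\in\mathcal B,\,k\notin\mathcal B}\frac{|V_{jk}|^2}{|a_k-a_i|}.
\]
Then $D_i\ge h/b_i$ and $\av{\epsilon_i}_Z\le Chb_i$.

\begin{lemma}\label{LemBlock}
Given $A$, outside an event of probability at most $Cb_i^2$, the $\lambda_j$ with $j\in\mathcal B$ lie within $4\epsilon_i$ of the ordered eigenvalues of $(A+V)_{\mathcal B}$, and $|\lambda_i-a_i|<D_i/4$. The constant does not depend on $K$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the restriction of $|A-a_i|$ to the complement $\mathcal B^c$. By Markov's inequality and (\ref{cov}), each of the conditions
\[
\|\Omega^{-1/2}V_{\mathcal B^c}\Omega^{-1/2}\|_{\rm HS}\le\tfrac14,\qquad \|V_{\mathcal B}\|<D_i/8,\qquad 4\epsilon_i<D_i/8
\]
fails with probability at most $Cb_i^2$. Assume all three. For vectors $x$ and $x'$ supported on $\mathcal B$ and $\mathcal B^c$, Cauchy--Schwarz gives $2|x^\dagger Vx'|\le4\epsilon_i|x|^2+\frac14x'^\dagger\Omega x'$. So $A+V$ lies between the two block diagonal matrices
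\[
\big[(A+V)_{\mathcal B}\pm4\epsilon_i\big]\oplus\big[A_{\mathcal B^c}\pm\Omega/2\big].
\]
The $k$th entry of the second block is at distance at least $D_i/2$ from $a_i$, on the same side as $a_k$. The eigenvalues of the first block are at distance less than $D_i/2$ from $a_i$; for a pair we use $Kh<D_i/4$ here. They therefore carry the labels in $\mathcal B$, and the min-max principle gives both claims.
\end{proof}

By Lemma~\ref{LemPairs}(b), these conclusions hold for all $i\in I$ at once with probability at least $1-C\nu/K-o(1)$. Call this the \emph{good event}. On it, a gap $g_i>Kh$ with $i,i+1\in I$ remains larger than $g_i/2$, because $D_i,D_{i+1}\le g_i$. For a close pair, Lemma~\ref{LemPairs}(c) gives
\begin{equation}
\lambda_{i+1}-\lambda_i=\hat g_i+o_P(h),\qquad
\hat g_i=\sqrt{(g_i+V_{i+1,i+1}-V_{ii})^2+4|V_{i,i+1}|^2}.
\label{newgap}
\end{equation}

Suppose that $v/h\to\delta_0$ and $r\to r_0$. In $\mathbb R\times\F=\mathbb R^{\beta+1}$ put
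\[
\mathbf e=(1,0),\qquad \xi=\delta_0\big(Z^{(r_0)}_{22}-Z^{(r_0)}_{11},\,2Z^{(r_0)}_{12}\big).
\]
The vector $\xi$ is isotropic, since traceless Hermitian $2\times2$ matrices of equal norm are conjugate. Disjoint diagonal blocks of $Z^{(r_0)}$ are independent. By Lemmas~\ref{LemCorner} and \ref{LemPairs}(d), we obtain the convergence in law
\begin{equation}
\big\{(g_i/h,\ \hat g_i/h)\big\}_{\text{close pairs in }I}\ \to\ \big\{(y_k,\ |y_k\mathbf e+\xi_k|)\big\}_{y_k\le K}.
\label{marked}
\end{equation}
Here the $y_k$ are Poisson points of intensity $2\nu/\pi^2$, and the $\xi_k$ are independent copies of $\xi$. The points $|y_k\mathbf e+\xi_k|$ again form a Poisson process. By symmetry of $\xi$,
\begin{equation}
\int_0^\infty\Prob(|x\mathbf e+\xi|\le y)\,dx=\frac12\int_{-\infty}^\infty\Prob(|x\mathbf e+\xi|\le y)\,dx=\frac{\pi^2}2\mu_{\delta_0}(y).
\label{push}
\end{equation}
Letting $K\to\infty$ proves the following.

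\begin{lemma}\label{LemGap}
Assume (\ref{window}), $v/h\to\delta_0<\infty$ and $r\to r_0$. Then the points $(\lambda_{i+1}-\lambda_i)/h$ with $i,i+1\in I$ converge in law to the Poisson process with mean function $\nu\mu_{\delta_0}$.
\end{lemma}

Theorem~\ref{ThmGap} is the case
\begin{equation}
h=\frac1{M^2\ln M},\qquad \omega=\frac1{M\ln\ln M}.
\label{mainchoice}
\end{equation}
Here $\nu=1$ and $v/h=\delta(1+o(1))$. Since $M\omega\to0$, the set $I$ contains all indices with probability tending to one.

\section{The likelihood ratio}\label{AppD}

Let $M\to\infty$, $r\to r_0$ and $\delta\to\delta_0\in[0,\infty)$, with $h$ and $\omega$ as in (\ref{mainchoice}). We prove that
\begin{equation}
\limsup d(\bar\tau)\le\dtv(\Pi_0,\Pi_{\delta_0})<1 .
\label{upper}
\end{equation}

\emph{The density of $A$.}
Let $\sigma_i$ be the sign of $\varphi_i$ and $S_{ij}=|\sin\frac{\varphi_i+\varphi_j}2|$, so that $S_{ii}=S_i$. We have
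\begin{equation}
|a_i-a_j|=S_{ij}\,\Big|\sin\frac{\varphi_i-\varphi_j}2\Big| ,\qquad |da_i|=\tfrac12S_i\,|d\varphi_i| .
\label{fold}
\end{equation}
The phases have density proportional to $\prod_{i<j}|\sin\frac{\varphi_i-\varphi_j}{2}|^\beta$, and Lebesgue measure on Hermitian matrices has the Jacobian $\prod_{i<j}|a_i-a_j|^\beta$. So, with respect to Lebesgue measure times counting measure, the pair $(A,\sigma)$ has density proportional to $e^{-\Phi}$, where
\[
\Phi(A,\sigma)=\beta\sum_{i<j}\ln S_{ij}+\sum_i\ln S_i .
\]
We set $\Phi=+\infty$ if the spectrum is not contained in $(0,1)$. The density of $(A+vZ,\sigma)$ is obtained by convolution. Passing to eigenvalues cannot increase the distance, so with $V=-vZ$,
\begin{equation}
d(\bar\tau)\le1-\av{\min(1,L)},\qquad L=\av{e^{\Phi(A,\sigma)-\Phi(A+V,\sigma)}}_Z .
\label{LR}
\end{equation}
We thus need only a lower bound on $L$.

\emph{Sums over the phases.}
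The event $\min MS_i<x$ has probability $O(x)$. Discarding it and taking first moments gives
\begin{equation}
\sum_i(MS_i)^{-q}=O_P(1)\quad(q>1),\qquad \sum_i(MS_i)^{-1}=O_P(\ln M).
\label{sums}
\end{equation}
The signed sums have no logarithm:
\begin{equation}
\Sigma_1:=\sum_i\cot\varphi_i=O_P(M),\qquad \Sigma_2:=\sum_i\frac1{\sin\varphi_i}=O_P(M).
\label{signed}
\end{equation}
This follows from a classical argument (see \cite{AW}). Let $F(z)=M^{-1}\sum_j(e^{i\varphi_j}+z)/(e^{i\varphi_j}-z)$. Then $(F-1)/(F+1)$ is a finite Blaschke product vanishing at $0$, so it preserves the uniform measure on the circle. By rotation invariance of the ensemble, $M^{-1}\sum\cot(\varphi_j/2)$ and $M^{-1}\sum\tan(\varphi_j/2)$ are standard Cauchy variables. Their half difference and half sum are $\Sigma_1/M$ and $\Sigma_2/M$.

We shall also use the identities
\begin{gather}
\Phi_i:=\frac{\partial\Phi}{\partial a_i}=\frac1{\sin\varphi_i}\Big[\beta\sum_{j\ne i}\cot\frac{\varphi_i+\varphi_j}2+2\cot\varphi_i\Big],\label{score}\\
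\Big(\frac1{\sin\varphi_i}+\frac1{\sin\varphi_j}\Big)\cot\frac{\varphi_i+\varphi_j}2=\frac{\cos\varphi_i+\cos\varphi_j}{\sin\varphi_i\sin\varphi_j}.\label{trig}
\end{gather}

\emph{Reduction to close pairs.}
Call a random variable $Y$, depending on $M$ and $K$, \emph{negligible} if
\[
\lim_{K\to\infty}\limsup_{M\to\infty}\Prob(|Y|>\kappa)=0\quad\text{for every }\kappa>0 .
\]
By Lemma~\ref{LemPairs}(b), $\sum b_i^2$ is negligible. A nonnegative $Y$ is negligible whenever $\av Y_Z$ is.

\begin{lemma}\label{LemLR}
Let $R_{M,K}=\prod(g_i/\hat g_i)^\beta$, the product being over the close pairs. Then
\[
\Phi(A,\sigma)-\Phi(A+V,\sigma)-\ln R_{M,K}
\]
is negligible.
\end{lemma}

\begin{proof}
We may work on the good event, with $I$ containing all indices. Let $\Phi^\circ$ be $\Phi$ without the terms $\beta\ln S_{ij}$ of the close pairs of $A$. Put $u_{ij}=0$ for close pairs, and $u_{ij}=1/(S_iS_{ij})$ otherwise, including $j=i$. Let $U_i=\sum_ju_{ij}$. Then $|\partial\Phi^\circ/\partial a_i|\le CU_i$.

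\emph{Step 1: bounds on the derivatives.} For $j\ne i$,
\begin{equation}
u_{ij}\le\frac2{|a_i-a_j|}+\frac4{S_i(S_i+S_j)},
\label{ubound}
\end{equation}
and $u_{ii}$ is bounded by the second term alone. To see this, let $q=|\sin\frac{\varphi_i-\varphi_j}2|$. If $q\le2S_i$, use (\ref{fold}). If $q>2S_i$, then $S_{ij}\ge q-S_i>q/2>S_i$ and $S_j\le S_{ij}+q\le3S_{ij}$, so $S_i+S_j\le4S_{ij}$.

From (\ref{ubound}) and (\ref{sums}) we get $hU_i\le2b_i+O_P(1)/(MS_i)$, where the $O_P(1)$ depends on neither $i$ nor $K$. With Lemma~\ref{LemPairs} this gives
\begin{equation}
\sum_i(hU_i)^2\le8\sum_ib_i^2+O_P(1),\qquad \sum_{i\text{ paired}}hU_i=o_P(1).
\label{U}
\end{equation}
Also $h^2\sum_{i,j}u_{ij}^2\le8\sum b_i^2+32\big(h\sum S_i^{-2}\big)^2$, and $h\sum S_i^{-2}=O_P(1/\ln M)$. By Cauchy--Schwarz and (\ref{U}),
\begin{equation}
h^2\sum_i\Big(\sum_ju_{ij}^2+u_{ii}U_i\Big)\quad\text{is negligible.}
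\label{hess}
\end{equation}

For single $i$ we need a better bound than $|\Phi_i|\le CU_i$. Inserting (\ref{trig}) in (\ref{score}) gives
\[
|\Phi_i|\le C\sum_ju_{ji}+C(|\Sigma_1|+|\Sigma_2|)/S_i .
\]
Apply (\ref{ubound}) to $u_{ji}$, with $S_i+S_j\ge S_i^{2/3}S_j^{1/3}$. Then (\ref{sums}) and (\ref{signed}) give
\[
h|\Phi_i|\le Cb_i+O_P(1/\ln M)\big[(MS_i)^{-2/3}+(MS_i)^{-1}\big].
\]
Consequently
\begin{equation}
\sum_{i\text{ single}}(h\Phi_i)^2\quad\text{is negligible.}
\label{grad}
\end{equation}

\emph{Step 2: the displacements.} Let $\theta_i=\lambda_i-a_i$. Write $\theta_i=V_{ii}+e_i$ for single $i$, and $\theta_i=e_i$ for paired $i$. By Lemma~\ref{LemBlock}, $|e_i|\le4\epsilon_i$ in the first case and $e_i=O_P(h)$ in the second. Moreover
\[
\Big\langle\sum_i\epsilon_iU_i\Big\rangle_Z\le C\Big(\sum_ib_i^2\Big)^{1/2}\Big(\sum_i(hU_i)^2\Big)^{1/2}.
\]
Together with (\ref{U}), this shows that $\sum|e_i|U_i$ is negligible. Hence
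\[
\mathcal R:=\sum_i\theta_i^2\Big(\sum_ju_{ij}^2+u_{ii}U_i\Big)\le2\sum_iV_{ii}^2\Big(\sum_ju_{ij}^2+u_{ii}U_i\Big)+4\Big(\sum_i|e_i|U_i\Big)^2
\]
is negligible as well, by (\ref{hess}).

\emph{Step 3: Taylor expansion.} Suppose that $\mathcal R$ is below a small absolute constant. Then $|\theta_i|\le\sqrt{\mathcal R}\,S_i^2=4\sqrt{\mathcal R}\,a_i(1-a_i)$, so all $\lambda_i$ lie in $(0,1)$. The phases, with their signs kept fixed, move by
\[
\Delta\varphi_i=\frac{2\theta_i}{\sin\varphi_i}\big(1+O(|\theta_i|u_{ii})\big).
\]
In particular $|\Delta\varphi_i|\le C\sqrt{\mathcal R}\,S_{ij}$ whenever $\{i,j\}$ is not a close pair. Since $(\ln|\sin x|)''=-1/\sin^2x$, Taylor's formula in the phases gives
\[
\Phi^\circ(A+V,\sigma)-\Phi^\circ(A,\sigma)=\sum_i\theta_i\frac{\partial\Phi^\circ}{\partial a_i}+O(\mathcal R)
=\sum_{i\text{ single}}V_{ii}\Phi_i+O\Big(\mathcal R+\sum_i|e_i|U_i\Big).
\]
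The sum over single indices is negligible by (\ref{cov}) and (\ref{grad}). So the change of $\Phi^\circ$ is negligible.

It remains to treat the close pairs. Their phases have opposite signs, their eigenvalues move by $O_P(h)$, and $h/S_i^2\to0$. Thus $|\sin\frac{\varphi_i-\varphi_{i+1}}2|=S_i(1+o_P(1))$ both before and after the perturbation. By (\ref{fold}) and (\ref{newgap}), $S_{i,i+1}$ is multiplied by $(1+o_P(1))\,\hat g_i/g_i$. Here we used that the limit of $\hat g_i/h$ in (\ref{marked}) is almost surely positive. For fixed $K$ the number of close pairs is $O_P(1)$, and the lemma follows.
\end{proof}

\emph{The limiting ratio.}
With the marked points of (\ref{marked}) and $\nu=1$, put
\[
R_K=\prod_{y_k\le K}\Big(\frac{y_k}{|y_k\mathbf e+\xi_k|}\Big)^\beta .
\]
The measure $|x|^{-\beta}dx$ on $\mathbb R^{\beta+1}$ has a uniform radial part. Its convolution with the law of $\xi$ has density $\av{|x+\xi|^{-\beta}}$. By isotropy, the radial part of this convolution is also given by (\ref{push}). Comparing the two expressions, we find
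\[
\av{(y/|y\mathbf e+\xi|)^\beta}=n(y)\quad\text{for almost every }y .
\]
So the average of $R_K$ over the marks is $\Lambda_K=\prod_{y_k\le K}n(y_k)$. The ratio $\Lambda_K/\av{\Lambda_K}$ is the density of $\Pi_{\delta_0}$ with respect to $\Pi_0$ on $[0,K]$. From $0\le K-\sqrt{(K^2-x)_+}\le x/K$ for $x\ge0$ we get
\[
\av{R_K}=e^{\mu_{\delta_0}(K)-\mu_0(K)}=1+O(1/K).
\]

To let $K\to\infty$ we use Kakutani's square root argument \cite{Kakutani}. By Jensen's inequality,
\[
\av{(y/|y\mathbf e+\xi|)^{\beta/2}}\ge\big(1+\av{|\xi|^2}/y^2\big)^{-\beta/4}\ge1-C/y^2 .
\]
For $K'>K$ the quotient $Y=R_{K'}/R_K$ is independent of $R_K$. It satisfies $\av Y=1+O(1/K)$ and $\langle\sqrt Y\rangle\ge e^{-C/K}$. Hence $\langle(\sqrt Y-1)^2\rangle=O(1/K)$ and $\av{|Y-1|}=O(K^{-1/2})$. It follows that $R_K$ converges in $L^1$ to a variable of mean one, and so does $\Lambda_K$. The limit $\Lambda$ of $\Lambda_K$ is the density of $\Pi_{\delta_0}$ with respect to $\Pi_0$. Therefore
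\[
\dtv(\Pi_0,\Pi_{\delta_0})=1-\av{\min(1,\Lambda)}<1,
\]
which is formula (\ref{explicit}).

Finally, fix $\kappa>0$ and $T>1$. Let $p_{M,K}$ be the probability that the variable in Lemma~\ref{LemLR} is below $-\kappa$. Then
\[
\av{\min(1,L)}\ge e^{-\kappa}\av{\min\big(1,\av{\min(T,R_{M,K})}_Z\big)}-Tp_{M,K}.
\]
The truncated product is a bounded continuous function of the positive gaps and the marks. By Lemmas~\ref{LemCorner} and \ref{LemPairs}(d), we may therefore replace $R_{M,K}$ by $R_K$ as $M\to\infty$. Next let $K\to\infty$, which removes the last term. Then let $T\to\infty$ and $\kappa\to0$. We obtain $\liminf\av{\min(1,L)}\ge\av{\min(1,\Lambda)}$. With (\ref{LR}) this proves (\ref{upper}).

\section{The total variation distance}\label{AppE}

We now prove Theorem~\ref{ThmTV}. By passing to subsequences, we may assume that $M$ is constant or tends to infinity, and that $r$, $s$, $\delta$ and $\Gamma^3Mr$ have limits in $[0,\infty]$.

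\emph{Part (iii).}
Spacings do not depend on $\tau_0$. Their rescaled process converges to $\Pi_{\delta_0}$ for the cavity, by Theorem~\ref{ThmGap}, and to $\Pi_0$ for the minimal cavity, by Lemma~\ref{LemPairs}(d). Total variation is lower semicontinuous under weak convergence. So the lower limit of $\inf_{\tau_0}d(\tau_0)$ is at least $\dtv(\Pi_0,\Pi_{\delta_0})$, which is positive because $\mu_{\delta_0}\ne\mu_0$. The matching upper bound is (\ref{upper}).

\emph{Part (iv).}
Let $\lambda_i$ be the eigenvalues of $A+vZ$. Suppose first that $s\to\infty$. For fixed $k$, and with $i'=M+1-i$,
\[
\lambda_M-\lambda_1\ge\max_{i\le k}\big[a_{i'}-a_i+v(Z_{i'i'}-Z_{ii})\big].
\]
Here $a_{i'}-a_i=1-O_P(M^{-2})$ and $M^2v\to\infty$. By Lemma~\ref{LemCorner}, the $k$ differences $Z_{i'i'}-Z_{ii}$ converge to independent symmetric variables without atoms. Hence $\liminf\Prob(\lambda_M-\lambda_1>1)\ge1-2^{-k}$ for every $k$. This event is shift invariant and is impossible for the minimal cavity.

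Suppose now that $s$ is bounded and $\delta\to\infty$. Fix $\nu>0$, take $h=v$, and define $\omega$ by $\eta\ln\cot(\omega/2)=\nu$. Then $\ln\cot(\omega/2)=o(\ln M)$, so $M\omega\to\infty$ and (\ref{window}) holds. Also $\omega$ stays away from $\pi/2$. Consider the shift invariant statistic
\[
\#\{i:\ M\omega/\pi\le i\le M-M\omega/\pi,\ \ \lambda_{i+1}-\lambda_i\le h\}.
\]
By (\ref{corr}), the number of phases in an arc of length $\gg1/M$ has vanishing relative variance. So, for any small $\kappa>0$ and with probability tending to one, this range of labels lies between the sets $I$ of the angles $(1+\kappa)\omega$ and $(1-\kappa)\omega$. Those angles change $\nu$ by $O(\kappa)$. By Lemma~\ref{LemGap}, the statistic converges to a Poisson variable of mean $\nu\mu_1(1)$. For the minimal cavity, Lemma~\ref{LemPairs}(d) gives the mean $\nu\mu_0(1)$. Since $\mu_1(1)<\mu_0(1)$, the distance between these two Poisson laws tends to one as $\nu\to\infty$.

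\emph{Parts (i) and (ii) for $M\to\infty$.}
Part (i) follows from (\ref{upper}) with $\delta_0=0$, together with (iii) and (iv). For (ii) we may then assume that $\delta\to0$. By the triangle inequality, $d(0)\to0$ if and only if the distance between the laws of $(a_i+u)_i$ and $(a_i)_i$ tends to zero, where $u=\bar\tau/\alpha$. Note that $M^2u=\Gamma^3Mr/4$.

If $M^2u\ge c>0$, then $\Prob(a_1<c/M^2)$ is bounded below, by convergence to the sine process, while $a_1+u\ge c/M^2$ always. So the distance does not tend to zero.

Let $M^2u\to0$. Summing (\ref{score}) with the help of (\ref{trig}) gives
\[
\sum_i\Phi_i=\beta\,\Sigma_1\Sigma_2+(2-\beta)\sum_i\frac{\cos\varphi_i}{\sin^2\varphi_i}.
\]
Along the path $A-t$, $0\le t\le u$, each $S_i$ changes by a factor $1+o_P(1)$, uniformly in $i$. The sums $\Sigma_1$ and $\Sigma_2$ change by at most $Cu\sum S_i^{-3}=o_P(M)$. By (\ref{sums}) and (\ref{signed}), $\sum_i\Phi_i=O_P(M^2)$ along the whole path. Thus $\Phi(A,\sigma)-\Phi(A-u,\sigma)\to0$ in probability. The bound (\ref{LR}), with $V=-u$, shows that the distance tends to zero.

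\emph{Parts (i) and (ii) for constant $M\ge2$.}
Both $\delta\to0$ and $\Gamma^3Mr\to0$ are now equivalent to $\varepsilon:=\Gamma^3r/4\to0$. The numbers $(\tau_i-\tau_-)/\alpha$ are the eigenvalues of $A+\varepsilon Y$, where $Y=\Xi\Xi^\dagger/r$. By (\ref{dual}), $Y$ is tight, and $\Tr Y$ converges in law to a variable whose support is $[0,\infty)$.

If $\varepsilon\to0$, both $\varepsilon Y$ and $\bar\tau/\alpha$ tend to zero. The matrix $A$ has a fixed density, and translations are continuous in $L^1$. So $d(0)\to0$ and $d(\bar\tau)\to0$.

If $\varepsilon\ge c>0$, the events $\Tr Y\le1$ and $\Tr Y\ge1+3M/c$ have probabilities bounded below. The values of $\Tr(A+\varepsilon Y)$ on these two events differ by at least $2M$. Whatever the shift, the trace lies outside $[0,M]$ on one of them, whereas $\Tr A\in[0,M]$. Hence $\inf_{\tau_0}d(\tau_0)$ stays away from zero. \qed

\section{The smallest delay times}\label{AppF}

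We prove Theorem~\ref{ThmEdge}. Put $s'=M^2v\to s_0$ and $\Omega=1+M^2A$. Let $Z_{[j]}$ be the upper left $j\times j$ corner of $Z$, completed by zeros. Define
\[
\mathcal L_j=M^2A+s'Z_{[j]},\qquad \kappa_j=\|\Omega^{-1/2}(Z-Z_{[j]})\Omega^{-1/2}\|_{\rm HS}.
\]
We need the $k$th smallest eigenvalue $\lambda_k(\mathcal L_M)$. By (\ref{cov}),
\[
\av{\kappa_j^2}_Z\le8\Big(\sum_i\Omega_{ii}^{-1}\Big)\Big(\sum_{i>j}\Omega_{ii}^{-1}\Big).
\]
The first factor has bounded mean. The terms with $M|\varphi_i|>R$ have total mean $O(1/R)$, and $\Prob(M|\varphi_j|\le R)\le R/(\pi j)$. So, as $j\to\infty$ and uniformly in $M>j$, we have $\kappa_j\to0$ and $M^2a_{j+1}\to\infty$ in probability.

Choose $j_0$ so that $s'\kappa_{j_0}\le1/2$ with probability as close to one as desired. On this event, for all $j\ge j_0$,
\[
\mathcal L_j\ge\Omega/2-C_0,\qquad C_0=1+s'\|Z_{[j_0]}\|=O_P(1).
\]
Therefore $\pm(\mathcal L_M-\mathcal L_j)\le s'\kappa_j\Omega\le2s'\kappa_j(\mathcal L_j+C_0)$. By the min-max principle,
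\[
|\lambda_k(\mathcal L_M)-\lambda_k(\mathcal L_j)|\le2s'\kappa_j\big(\lambda_k(\mathcal L_j)+C_0\big).
\]
For $j\ge k$, $\lambda_k(\mathcal L_j)$ is at most the largest eigenvalue of the $k\times k$ corner, which is $O_P(1)$. So the right side tends to zero in probability as $j\to\infty$, uniformly in $M$.

The matrix $\mathcal L_j$ is block diagonal, and its second block is at least $M^2a_{j+1}$. For large $j$, with probability close to one, its $k$ smallest eigenvalues are thus those of its $j\times j$ corner. As $M\to\infty$, this corner converges in law to the corner of (\ref{operator}), by Lemma~\ref{LemCorner} and the convergence of the phases to the sine process. The lower bound $-C_0$ does not depend on $j$, so the limits $\ell_k$ are finite. Letting $j\to\infty$ completes the proof. \qed

\end{document}
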